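\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\hulc}{\textsc{HulC}}
\newcommand{\ihulc}{\textsc{Inflated HulC}}

\title{\bf The Inflated HulC: Simultaneous Inference\\ from $d+\log_2(1/\alpha)$ Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The \hulc{} turns $\log_2(2/\alpha)$ independent median unbiased estimates of a scalar into a confidence interval. We ask how many estimates of a $d$-dimensional parameter are needed if such intervals, widened by a fixed factor, are to cover all linear functionals at once. The convex hull needs more than $2d$. We show that the answer is exactly $d+\lceil\log_2(1/\alpha)\rceil$. It is attained by inflating the convex hull by a factor of order $\sqrt d$, and no bounded affine equivariant region can use fewer estimates. We also find the exact worst-case miscoverage under a bound on angular median bias. With $d+k$ estimates and $1\ll k\ll d$, the critical inflation is $\sqrt{d/(2\pi k)}$, the same as for Gaussian estimates. If one only knows that every projection has median bias at most $\Delta$, the critical number of estimates is asymptotically $d/(1-2\Delta)$.
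\end{abstract}

\section{Introduction}
A confidence region for a vector parameter is usually read through its projections, such as coordinates, contrasts and predictions. The ellipsoids of Wald and Hotelling give each linear functional an interval proportional to its own standard error, but they rely on normality. For a scalar parameter, \citet{KBW} showed that normality can be replaced by control of the median bias. Their \hulc{} computes an estimate on each of $B$ disjoint batches and reports the range. For median unbiased estimators it fails with probability at most $2^{1-B}$, whatever the rate of convergence.

The same authors give two versions for $\theta_0\in\R^d$. The rectangular hull, studied further by \citet{JK}, needs only $\log_2(2d/\alpha)$ batches, but it is tied to a coordinate system. If two coordinates are poorly determined and their difference is well determined, its interval for the difference can be arbitrarily longer than the range of the estimated differences. The convex hull has no such defect. However, for estimators that have densities and are median unbiased in every direction, it fails with probability
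\begin{equation}\label{eq:wendel}
\P\{\mathrm{Binom}(B-1,1/2)\le d-1\}
\end{equation}
by the formula of \citet{Wendel}. No independent and identically distributed (i.i.d.) estimators with a density do better \citep{WW}. Thus $2d$ batches give a coverage of only $1/2$, whereas Hotelling's ellipsoid attains any level with $d+1$ Gaussian batches. The gap matters when the batches are sites or clusters whose number cannot be increased.

In this paper, we ask whether this factor of two is the price of giving up normality. We show that it is not. Let $K$ be the convex hull of the estimates, and define the \ihulc{} as the Minkowski sum
\[
K_t:=K+t(K-K),\qquad t\ge0.
\]
For $d=1$ this is the interval of \citet{Lanke} on which the \textsc{Unimodal HulC} is based. In that case inflation gains nothing without unimodality, as a two-point distribution shows. In higher dimensions it does: under median unbiasedness alone, taking $t=4\sqrt d$ reduces the miscoverage from \eqref{eq:wendel} to at most $2^{d-B}$, and no further inflation improves this guarantee. Each dimension after the first therefore costs exactly one batch.

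Earlier bounds in terms of median bias concern $t=0$. For i.i.d.\ estimators whose projections have median bias at most $\Delta$, \citet{HLO} show that $6d/(1-2\Delta)$ batches give miscoverage below $2^{-d}$. When there is a density, \citet[Proposition 11]{Leroux} lowers the requirement to about $2d/(1-2\Delta)$ for large $d$. We show that an inflation independent of $d$ brings it arbitrarily close to $d/(1-2\Delta)$, which is optimal, and we do not need identical distributions. Our use of random signs goes back to the study of Hotelling's statistic by \citet{EE}. That work, like the sign-change tests of \citet{CRS}, assumes central symmetry, which is stronger than median unbiasedness in every direction.

Section~\ref{sec:main} presents the method, its coverage and its optimality. Section~\ref{sec:tukey} treats estimators for which only the median bias of projections is controlled, and Section~\ref{sec:mode} adds unimodality. Section~\ref{sec:app} gives applications, and Section~\ref{sec:end} lists open questions. Proofs are collected in the supplement, whose sections carry the prefix ``S.''

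\section{The Inflated HulC}\label{sec:main}
This section has three main results.
\begin{enumerate}
\item Theorem~\ref{thm:main} bounds the miscoverage of $K_t$ for every $B$ and $d$.
\item Theorem~\ref{thm:lower} shows that neither this bound nor the order of the inflation can be improved.
\item Theorem~\ref{thm:gauss} determines how much inflation is saved by a moderate number of extra batches.
\end{enumerate}
Throughout, $\wh\theta_1,\ldots,\wh\theta_B$ are independent estimators of $\theta_0\in\R^d$, not necessarily identically distributed. If $m_c$ and $M_c$ are the smallest and largest of the $c^\top\wh\theta_j$, then
\begin{equation}\label{eq:proj}
\{c^\top\theta:\theta\in K_t\}=\big[m_c-t(M_c-m_c),\ M_c+t(M_c-m_c)\big].
\end{equation}
Since $K_t$ is compact and convex, it contains $\theta_0$ exactly when these intervals cover $c^\top\theta_0$ simultaneously for all $c\in\R^d$.

\subsection{Median bias for multivariate parameters}
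For a family $\mathcal C$ of subsets of $\R^d$, consider
\[
\sup_{C\in\mathcal C}\Big(\P(\wh\theta-\theta_0\in C)-\frac12\Big)_+ .
\]
When $\mathcal C$ consists of the open halfspaces $\{x:c^\top x>0\}$, this is the largest median bias of a projection. Following \citet{JK}, we call it the \emph{Tukey median bias}. When $\mathcal C$ consists of all Borel cones $C$, convex or not, with $C\cap(-C)=\emptyset$, we call it the \emph{angular median bias}. Both are affine invariant, and for $d=1$ both equal the median bias of \citet{KBW}. In general the angular bias is at least the Tukey bias. The basic case is the following.
\begin{itemize}
\item[\bf(A1)] For every $j$, $\P(\wh\theta_j=\theta_0)=0$, and $c^\top\wh\theta_j$ is median unbiased for $c^\top\theta_0$ for all $c\in\R^d$.
\end{itemize}
This holds under the hypothesis that \citet{KBW} use for the convex hull. \citet{RS} proved that if $\P(Z=0)=0$ and $\P(c^\top Z\ge0)\ge1/2$ for all $c$, then $Z/\|Z\|$ and $-Z/\|Z\|$ have the same law. Hence (A1) implies zero angular bias. It puts no restriction on the law of the size of the error given its direction.

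\subsection{Coverage with the fewest batches}
An affine subspace of dimension $m$ contains at most $2^m$ vertices of a cube \citep{Odlyzko}. Our main tool, proved in Section~\ref{s:cube}, says that the same count holds, with no loss, for vertices near the subspace. Set
\[
\kappa_m:=\min\{m,\,4\sqrt m\}.
\]
\begin{lem}\label{lem:cube}
Let $F\subseteq\R^M$ be an affine subspace of dimension at most $m$. Then at most $2^m$ points of $\{-1,1\}^M$ are at $\ell_\infty$ distance less than $1/(1+\kappa_m)$ from $F$.
\end{lem}
For $\Delta\in[0,1/2]$, define
\begin{equation}\label{eq:Pd}
P_d(B;\Delta):=\E\Big[2^{-(\min\{N,\,B-1\}-d+1)_+}\Big],\qquad N\sim\mathrm{Binom}(B,1-2\Delta).
\end{equation}
The following result is proved in Section~\ref{s:main}.
\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] If (A1) holds and $t\ge\kappa_d$, then $\P(\theta_0\notin K_t)\le2^{d-B}$.
\item[(b)] If every $\wh\theta_j$ has angular median bias at most $\Delta$ and $t^2\ge(2t+1)\kappa_{d-1}$, then
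\[
\P(\theta_0\notin K_t)\le P_d(B;\Delta).
\]
\end{enumerate}
\end{thm}
The condition in (b) holds for $t=2\kappa_{d-1}+1/2$. For $d=1$ it allows $t=0$, and $P_1(B;\Delta)=(1/2-\Delta)^B+(1/2+\Delta)^B$. So (b) contains the univariate coverage bound of \citet{KBW}.

\begin{alg}[\ihulc]
Given $\alpha$ and a bound $\Delta<1/2$ on the angular median bias:
\begin{enumerate}
\item Take the least $B$ with $P_d(B;\Delta)\le\alpha$. For $\Delta=0$ this is $B=d+\lceil\log_2(1/\alpha)\rceil$.
\item Compute the estimator on $B$ disjoint batches of the data.
\item Report $K_t$, or any of the intervals \eqref{eq:proj}, with $t$ as in Theorem~\ref{thm:main}.
\end{enumerate}
\end{alg}

\begin{rem}
Dropping the positive part in \eqref{eq:Pd} gives
\[
P_d(B;\Delta)\le2^{d-1}P_1(B;\Delta)\le2^{d-B}\cosh(2B\Delta).
\]
Suppose $B$ is chosen for $\Delta=0$, $t$ is as in (b), and the true angular bias is $\Delta$. The miscoverage is then at most $\alpha\cosh(2B\Delta)$. As for the univariate \hulc, the error is relative and of second order in $\Delta$.
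\end{rem}

\subsection{Optimality}
The next result is proved in Section~\ref{s:lower}.
\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all $B$, $d$, $\Delta$ and $t<\infty$, the supremum of $\P(\theta_0\notin K_t)$ over i.i.d.\ estimators with a density and angular median bias at most $\Delta$ is at least $P_d(B;\Delta)$.
\item[(b)] Let $B>d$. Consider any region that is an affine equivariant function of the $B$ estimates and is bounded whenever they affinely span $\R^d$. Its miscoverage is at least $2^{d-B}$ for some estimators satisfying (A1).
\item[(c)] If $B>d$ and $1+2t<\sqrt{d/2}$, then $\P(\theta_0\notin K_t)>2^{d-B}$ for some estimators satisfying (A1).
\end{enumerate}
\end{thm}
Thus $P_d(B;\Delta)$ is the exact worst-case miscoverage for every $t$ allowed in Theorem~\ref{thm:main}(b). In particular, under (A1), the intervals \eqref{eq:proj} have simultaneous level $1-\alpha$ for some finite $t$ if and only if $B\ge d+\log_2(1/\alpha)$.

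\subsection{Width and comparison with Gaussian estimators}
With the fewest batches the region is wide. A much smaller inflation already recovers a good part of the saving. The following bound, proved in Section~\ref{s:vol}, adapts the volume argument of \citet{DG} for antipodal sets.
\begin{prop}\label{prop:vol}
Under (A1), $\P(\theta_0\notin K_t)\le2^{-B}(2+1/t)^d$ for every $t>0$.
\end{prop}
\begin{table}[h]
\centering
\begin{tabular}{l|rrrr}
\hline
$d$&2&5&10&20\\ \hline
$t=0$, from \eqref{eq:wendel}&9&17&29&52\\
$t=1$, from Proposition~\ref{prop:vol}&8&13&21&37\\
$t=\kappa_d$, from Theorem~\ref{thm:main}&7&10&15&25\\ \hline
\end{tabular}
\caption{Numbers of batches that guarantee $95\%$ coverage under (A1).}
\end{table}

One might expect a guarantee over the whole class (A1) to need more inflation than a guarantee for Gaussian estimators. To first order it does not, as we prove in Section~\ref{s:gauss}.
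\begin{thm}\label{thm:gauss}
Let $B=d+k$ with $k\to\infty$ and $k/d\to0$, and let $t=s\sqrt{d/(2\pi k)}$ for a fixed $s>0$. If $s>1$, then $\P(\theta_0\notin K_t)\to0$ uniformly over estimators satisfying (A1). If $s<1$, then $\P(\theta_0\notin K_t)\to1$ for i.i.d.\ $N(\theta_0,\Sigma)$ estimators with $\Sigma$ nonsingular.
\end{thm}
The Gaussian half is an instance of the phase transition for random subspaces and cones \citep{ALMT}; we include a short direct proof. The new statement is that no median unbiased estimators are worse.

\section{The Inflated HulC under Tukey Median Bias}\label{sec:tukey}
Univariate Berry--Esseen bounds control the Tukey median bias, but not the angular one. A discrete estimator can have a small Tukey bias and an angular bias of $1/2$. This setting needs a different argument, given in Section~\ref{s:tukey}.
\begin{thm}\label{thm:tukey}
If every $\wh\theta_j$ has Tukey median bias at most $\Delta$, then for every $t\ge0$ and every integer $1\le r<B$,
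\[
\P(\theta_0\notin K_t)\le\exp\bigg\{-2r\bigg(\frac12-\Delta-\frac{d}{2(B-r)}-\frac{2}{1+2t}\sqrt{\frac Br}\bigg)_+^2\bigg\}.
\]
\end{thm}
\begin{cor}\label{cor}
Fix $\Delta<1/2$, let $d\to\infty$ with $B/d\to\beta\in(0,\infty)$, and consider the worst-case miscoverage of $K_t$ over estimators with Tukey median bias at most $\Delta$.
\begin{enumerate}
\item[(a)] If $\beta>1/(1-2\Delta)$, put $\gamma=1/2-\Delta-1/(2\beta)$. For $t\ge5\gamma^{-3/2}$, the miscoverage is eventually at most $e^{-\gamma^3B/9}$.
\item[(b)] If $\beta<1/(1-2\Delta)$, the miscoverage tends to one, however fast $t$ grows.
\end{enumerate}
\end{cor}
So the two notions of median bias lead to the same number of batches to first order.

\section{Confidence Regions under Unimodality}\label{sec:mode}
The examples behind Theorem~\ref{thm:lower} are multimodal. Under unimodality the term $\log_2(1/\alpha)$ can be replaced by $1$. The proof, in Section~\ref{s:mode}, combines Lanke's concavity argument with the support-constraint bound of \citet{CC}.
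\begin{prop}\label{prop:mode}
Suppose that every $c^\top\wh\theta_j$ is unimodal at $c^\top\theta_0$ and has median bias at most $\Delta\in[0,1/2]$. Then for $B>d$ and $t>0$,
\[
\P(\theta_0\notin K_t)\le\binom Bd\Big(\frac{1/2+\Delta}{1+t}\Big)^{B-d}.
\]
\end{prop}
In particular, $B=d+1$ and $t=(d+1)/\alpha$ give level $1-\alpha$ with no assumption on the median bias. With fewer batches, $K_t$ lies in a hyperplane.

\section{Applications}\label{sec:app}
\subsection{Regression with few clusters}
Consider a linear model with $d$ coefficients and $B$ independent clusters, each with a fixed design of full rank. Suppose the error vector of each cluster has a density and is symmetric about zero. The clusterwise least squares estimators then satisfy (A1). Hence $d+5$ clusters give finite-sample $95\%$ intervals for all contrasts at once. No moments are needed, and the designs and the dependence within clusters may vary freely. This complements the scalar method of \citet{IM}.

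\subsection{Unknown and mixed rates of convergence}
Fix $d$ and $B$. Suppose $A_n(\wh\theta_j-\theta_0)$ converges in distribution to $W_j$ for some unknown invertible matrices $A_n$. Assume that $W_1,\ldots,W_B$ span $\R^d$ almost surely and have angular median bias at most $\Delta$ about zero. If $t^2>(2t+1)\kappa_{d-1}$, then
\begin{equation}\label{eq:asym}
\limsup_{n\to\infty}\P(\theta_0\notin K_t)\le P_d(B;\Delta);
\end{equation}
see Section~\ref{s:main}. Each interval \eqref{eq:proj} shrinks at the rate of its own functional. The limit may be biased, as for smoothers that balance bias and variance. For $N(\mu,\Sigma)$ with density $f$, any $C$ disjoint from $-C$ has probability at most $\frac12\int\max\{f(x),f(-x)\}dx$, with equality for a halfspace. Both median biases therefore equal $\Phi(\|\Sigma^{-1/2}\mu\|)-1/2$.

\subsection{Mean estimation in growing dimension}
Let the observations be i.i.d., with all projections having standardized third absolute moment at most $L$. By the Berry--Esseen theorem, a mean of $n_0$ observations has Tukey median bias at most $L/\sqrt{n_0}$. For any $\beta>1$, Corollary~\ref{cor} then gives coverage tending to one with $\beta d$ batches. Both the batch size and the inflation depend only on $\beta$ and $L$.

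\section{Conclusions and Future Directions}\label{sec:end}
For simultaneous inference with intervals proportional to the range, replacing normality by median unbiasedness raises the required number of batches from $d+1$ to $d+\lceil\log_2(1/\alpha)\rceil$. The factor of two in Wendel's formula comes from insisting on the convex hull itself.

Three questions remain open. We have not determined the best constant in $\kappa_d$. We do not know whether the exact bound $P_d(B;\Delta)$ holds under Tukey median bias when $\Delta>0$; Corollary~\ref{cor} settles only the first-order number of batches. Finally, we do not know whether Gaussian estimators remain asymptotically least favourable when $t$ is fixed and $B/d$ tends to a limit in $(1,2)$.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
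\begin{center}\Large\bf Supplement to ``The Inflated HulC''\end{center}

\section{Preliminaries}\label{s:pre}
Write $Z_j=\wh\theta_j-\theta_0$, $\lambda=t/(1+t)$ and $\eta=1/(1+2t)$, so that $\lambda=(1-\eta)/(1+\eta)$. By \eqref{eq:proj}, $\theta_0\notin K_t$ exactly when some $c$ satisfies $\min_jc^\top Z_j>\lambda\max_jc^\top Z_j$. This forces every $c^\top Z_j$ to be positive. Rescaling $c$ gives
\begin{equation}\label{e:miss}
\theta_0\notin K_t\iff\exists c\ \forall j:\ \lambda<c^\top Z_j\le1\iff\exists c\ \forall j:\ |c^\top Z_j-1|<\eta.
\end{equation}

Suppose $Z\ne0$ and the direction $Z/\|Z\|$ has a symmetric law. Draw $U$ from this law, and draw $R^\pm$ from the conditional laws of $\|Z\|$ given the directions $\pm U$. Then $Z$ is distributed as a fair choice between $R^+U$ and $-R^-U$. With $b=(R^--R^+)/(R^++R^-)$ and $V=(1+b)R^+U$, this reads
\begin{equation}\label{e:rep}
Z\overset d=\frac{V}{\xi+b},\qquad|b|<1,\quad\xi\text{ a fair sign independent of }(V,b).
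\end{equation}
Under (A1), the theorem of \citet{RS} lets us represent every $Z_j$ in this way.

\section{Proof of Lemma~\ref{lem:cube}}\label{s:cube}
We either delete a coordinate or reach a case in which Fourier analysis applies. A dichotomy of this kind was used by \citet{Ball} and by \citet{RV}. The trace estimate below is the standard one for matrices close to the identity; see \citet{Alon}.

The case $m=0$ is clear. Fix $m\ge1$, put $\kappa=\kappa_m$ and $\delta=1/(1+\kappa)$, and use induction on $M$. There is nothing to prove if $M\le m$. Otherwise enlarge $F$ to have dimension exactly $m$, put $k=M-m\ge1$, and let $\mathcal A$ be the set of vertices at distance less than $\delta$ from $F$. If deleting some coordinate is injective on $\mathcal A$, apply the induction hypothesis to the image of $F$.

We may therefore assume that, for each $j$, two members of $\mathcal A$ differ only in coordinate $j$. Halving the difference of nearby points of $F$ gives a vector $v$ parallel to $F$ with $\|v-e_j\|_\infty<\delta$. Let $\Pi$ be the orthogonal projection whose kernel consists of the vectors parallel to $F$, and put $w_j=\Pi_{jj}$. Then $\sum_jw_j=k$ and $\sum_{i\ne j}\Pi_{ij}^2=w_j(1-w_j)$. If $w_j>0$, the identity $(\Pi v)_j=0$ gives
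\[
(1-\delta)w_j<\delta\sum_{i\ne j}|\Pi_{ij}|\le\delta\sqrt{(M-1)w_j(1-w_j)}.
\]
Hence
\begin{equation}\label{e:lev}
\kappa^2w_j<(M-1)(1-w_j),
\end{equation}
and this also holds if $w_j=0$. Summing over $j$ gives $\kappa^2k<(M-1)m$. Since $M-1=m+k-1\le km$, we get $\kappa<m$, so $\kappa^2=16m$. It follows that $16k<M$, and so $\kappa^2=16(M-k)>15M$. Together with \eqref{e:lev}, this yields
\[
\max_jw_j<1/15\qquad\text{and}\qquad M\delta^2<1/15.
\]

Let $z$ be the common value of $\Pi x$ for $x\in F$. Every $\xi\in\mathcal A$ satisfies $\|\Pi\xi-z\|^2\le M\delta^2<1/15$. Take $\xi$ uniform on the cube and $g$ standard Gaussian on the range of $\Pi$, independently. Then
\[
\P(\xi\in\mathcal A)\le e^{7/15}\,\E e^{-7\|\Pi\xi-z\|^2}=e^{7/15}\,\E e^{i\sqrt{14}\,g^\top(\xi-z)}\le e^{7/15}\,\E\prod_j|\cos(\sqrt{14}\,g_j)|.
\]
We use the Gaussian form of the geometric Brascamp--Lieb inequality \citep{Ball}. If unit vectors $u_j$ and weights $w_j>0$ satisfy $\sum_jw_ju_ju_j^\top=I$, then for nonnegative $f_j$ and $G\sim N(0,1)$,
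\[
\E\prod_jf_j(u_j^\top g)^{w_j}\le\prod_j\{\E f_j(G)\}^{w_j}.
\]
Apply it on the range of $\Pi$, over the $j$ with $w_j>0$, with $u_j=\Pi e_j/\sqrt{w_j}$ and $f_j(x)=|\cos(\sqrt{14w_j}\,x)|^{1/w_j}$. Since $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$,
\[
\E f_j(G)\le\sum_{n\in\mathbb Z}\E e^{-(\sqrt{14w_j}\,G-n\pi)^2/(2w_j)}=\frac1{\sqrt{15}}\sum_{n\in\mathbb Z}e^{-n^2\pi^2/(30w_j)}\le\frac1{\sqrt{15}}\sum_{n\in\mathbb Z}e^{-n^2\pi^2/2}<0.27.
\]
Thus $\P(\xi\in\mathcal A)\le1.6\times0.27^k<2^{-k}$, and $|\mathcal A|\le2^{M-k}=2^m$.

\section{Proof of Theorem~\ref{thm:main} and of \eqref{eq:asym}}\label{s:main}
Suppose $Z_j=V_j/(\xi_j+b_j)$ and $s_j:=c^\top Z_j\in(\mu,1]$, where $0\le\mu<1$. Then
\[
\xi_j(c^\top V_j-\mu b_j-\xi_j)=(s_j-\mu)(1+\xi_jb_j)-(1-\mu).
\]
The product on the right lies strictly between $0$ and $2(1-\mu)$. Therefore
\begin{equation}\label{e:near}
|c^\top V_j-\mu b_j-\xi_j|<1-\mu.
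\end{equation}

\paragraph{Part (a).} Use \eqref{e:rep} and condition on all $(V_j,b_j)$. If $\theta_0\notin K_t$, then \eqref{e:miss} and \eqref{e:near} with $\mu=\lambda$ put $\xi$ at $\ell_\infty$ distance less than $1/(1+t)$ from
$\{(c^\top V_j-\lambda b_j)_j:c\in\R^d\}$.
By Lemma~\ref{lem:cube}, this happens for at most $2^d$ of the $2^B$ sign vectors.

\paragraph{Part (b).} We first decompose a single error $Z$. Let $q=\P(Z=0)$, let $\sigma$ be the law of $Z/\|Z\|$ restricted to $\{Z\ne0\}$, and let $\check\sigma$ be its reflection. Let $s$ be the mass of the symmetric measure $\sigma_0=\sigma\wedge\check\sigma$. Choose $f=d\sigma/d(\sigma+\check\sigma)$ with $f(u)+f(-u)=1$. Let $C$ be the cone over the directions with $f>1/2$, together with those with $f=1/2$ whose first nonzero coordinate is positive. It contains exactly one of each pair $\pm u$, so
\[
\frac12+\Delta\ge\P(Z\in C)=\frac12\int\max\{f,1-f\}\,d(\sigma+\check\sigma)=1-q-\frac s2.
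\]
Hence $s+2q\ge1-2\Delta$. Given $Z\ne0$, label it \emph{fair} with probability $(d\sigma_0/d\sigma)(Z/\|Z\|)$. The label has total probability $s$, and given the label, $Z$ has the form \eqref{e:rep}.

Label the $Z_j$ independently, and condition on which are zero and which are fair. If one is zero, then $\theta_0\in K_t$. Otherwise let $n$ be the number of fair ones. Choose an index $i$ that is not fair if there is one, and take $i=1$ if not. Condition on $Z_i$ and on the pairs $(V_j,b_j)$ of the $\min\{n,B-1\}$ fair indices $j\ne i$.

If $t>0$ and $\theta_0\notin K_t$, we can rescale $c$ in \eqref{e:miss} so that $c^\top Z_i=\lambda$ and $\lambda^2<c^\top Z_j\le1$ for all $j$. By \eqref{e:near}, the vector of remaining signs is then at distance less than $1-\lambda^2$ from
\[
\{(c^\top V_j-\lambda^2b_j)_j:\ c^\top Z_i=\lambda\},
\]
which has dimension at most $d-1$. Since $(1-\lambda^2)^{-1}=1+t^2/(2t+1)\ge1+\kappa_{d-1}$, Lemma~\ref{lem:cube} allows at most $2^{d-1}$ sign vectors. If $t=0$, then $d=1$ and every $Z_j$ must have the sign of $Z_i$, so the same count holds. The conditional miscoverage is thus at most
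\[
\psi(n):=2^{-(\min\{n,B-1\}-d+1)_+}.
\]
For $n<B$, the difference $D=\psi(n)-\psi(n+1)$ lies in $[0,\psi(n)/2]$. Hence
\[
s\psi(n+1)+(1-s-q)\psi(n)\le\psi(n)-(s+2q)D\le(1-2\Delta)\psi(n+1)+2\Delta\psi(n).
\]
So replacing the probabilities $(q,s)$ by $(0,1-2\Delta)$, one index at a time, can only increase the expected bound. The final value is $\E\psi(N)=P_d(B;\Delta)$.

\paragraph{Proof of \eqref{eq:asym}.} Choose $t_0<t$ that satisfies the condition in (b). The set of configurations described by \eqref{e:miss} is invariant under invertible linear maps. Suppose a sequence of such configurations converges to one that spans $\R^d$. The associated vectors $c$ are then bounded, and any limit point satisfies the last condition of \eqref{e:miss} with $t_0$ in place of $t$. Now apply the portmanteau theorem, and part (b) to $W_1,\ldots,W_B$.

\section{Proof of Theorem~\ref{thm:lower}}\label{s:lower}
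\paragraph{Part (a).} If $B<d$, estimators with a density miss almost surely. Let $B\ge d$. For each $j$, take independent $U_j,T_j\sim\mathrm{Unif}[0,1]$ and $G_j\sim N(0,I_{d-1})$. Let $\xi_j=1$ if $U_j\le2\Delta$, and let $\xi_j$ be an independent fair sign otherwise. For $\varepsilon\in(0,1)$, put
\[
Z_j=\big(\xi_j(1+\varepsilon T_j),\ \varepsilon^{-U_j}G_j\big).
\]
These vectors are i.i.d.\ and have a density. They are centrally symmetric given $U_j>2\Delta$, so their angular median bias is at most $\Delta$.

Let $I$ index the $d-1$ largest $U_j$. Let $\mathcal G$ be the event that the $\xi_j$ with $j\notin I$ have a common value $\xi^*$. Given that $N$ of the $U_j$ exceed $2\Delta$, this event has probability $\psi(N)$. Thus $\P(\mathcal G)=P_d(B;\Delta)$.

On $\mathcal G$, solve $\varepsilon^{-U_i}w^\top G_i=1-\xi^*\xi_i$, $i\in I$, for $w\in\R^{d-1}$. Almost surely the solution exists and satisfies $\|w\|=O(\varepsilon^{\min_{i\in I}U_i})$ as $\varepsilon\to0$. Hence $\varepsilon^{-U_j}w^\top G_j\to0$ for $j\notin I$. With $c=(\xi^*,w)$, we get $c^\top Z_j\to1$ for every $j$. By \eqref{e:miss} and Fatou's lemma, $\liminf_{\varepsilon\to0}\P(\theta_0\notin K_t)\ge\P(\mathcal G)$.

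\paragraph{Part (b).} Take $\theta_0=0$ and independent fair signs. Put $Z_j=\xi_je_{j+1}$ for $j<d$, and $Z_j=\xi_j(1+\varepsilon j)e_1$ for $j\ge d$. With probability $2^{d-B}$, the signs $\xi_d,\ldots,\xi_B$ have a common value $\xi^*$. On this event, consider the invertible affine map with $xe_1\mapsto\xi^*(1+\varepsilon x)e_1$ and $e_{j+1}\mapsto\xi_je_{j+1}$. It sends the fixed spanning configuration $(e_2,\ldots,e_d,de_1,\ldots,Be_1)$ to $(Z_1,\ldots,Z_B)$, and it sends $-e_1/\varepsilon$ to $0$. The region at the fixed configuration is bounded, so it excludes $-e_1/\varepsilon$ for small $\varepsilon$. By equivariance, the reported region excludes $0$.

\paragraph{Part (c).} Let $u_1,\ldots,u_d$ span $e_1^\perp$ and sum to zero. Put $Z_j=\xi_ju_j$ for $j\le d$ and $Z_j=\xi_je_1$ for $j>d$. Let $\bar\xi$ be the average of the first $d$ signs. With probability $2^{d-B+1}$, the last $B-d$ signs have a common value $\xi^*$. There is then a $c$ with $c^\top e_1=\xi^*$ and $c^\top u_j=\xi_j-\bar\xi$ for $j\le d$, so $|c^\top Z_j-1|\le|\bar\xi|$ for all $j$. By Chebyshev's inequality, $\P(|\bar\xi|<\eta)\ge1-1/(d\eta^2)>1/2$. Independence and \eqref{e:miss} finish the proof.

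\section{Proof of Proposition~\ref{prop:vol}}\label{s:vol}
Condition on the $(V_j,b_j)$ in \eqref{e:rep}. For each sign vector $\xi$ that causes a miss, choose $c_\xi$ with $\lambda<c_\xi^\top Z_j\le1$ for all $j$. Let $Q$ be the convex hull of these vectors. On $Q$, the functional $c\mapsto c^\top V_j$ takes values in $[b_j-1,b_j+1]$. If $\xi_j=1$ and $\xi'_j=-1$, then $(c_\xi-c_{\xi'})^\top V_j>2\lambda$. The sets $c_\xi+\lambda Q$ are therefore pairwise disjoint, and they all lie in $(1+\lambda)Q$. Comparing volumes in the dimension of $Q$, there are at most $(1+1/\lambda)^d=(2+1/t)^d$ of them.

\section{Proof of Theorem~\ref{thm:gauss}}\label{s:gauss}
Note that $\eta\sim s^{-1}\sqrt{\pi k/(2B)}$.

\paragraph{The case $s>1$.} Condition on the $(V_j,b_j)$; all estimates below are uniform in them. Let $\Pi$ be an orthogonal projection of rank $k$ that annihilates every vector $(c^\top V_j)_j$. Put $w_j=\Pi_{jj}$, $a=\Pi\xi$ and $y=\xi+b$, so that $|y_j|=1+b_j\xi_j\le2$. On a miss, \eqref{e:miss} gives $\Pi y=\Pi v$ for some $v$ with $|v_j|\le\eta|y_j|$. Consequently
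\begin{equation}\label{e:two}
\|\Pi b\|\le\|a\|+2\eta\sqrt B\qquad\text{and}\qquad\|a\|^2+\xi^\top\Pi b\le\eta f(\xi),\quad f(\xi):=\sum_j|a_j||y_j|.
\end{equation}
The variable $\|a\|^2$ has mean $k$ and variance at most $2k$. If $\|\Pi b\|>5\sqrt k$, the first inequality therefore fails with probability tending to one. Otherwise $\xi^\top\Pi b$ has mean zero and variance at most $25k$, and the left side of the second inequality is $k(1+o_p(1))$. It remains to show that
\begin{equation}\label{e:f}
f(\xi)\le(1+o_p(1))\sqrt{2Bk/\pi},
\end{equation}
since the right side of that inequality is then at most $(k/s)(1+o_p(1))$.

We first bound the variance of $f$. Let $a'$ and $f'$ be the values after flipping $\xi_i$, and put $z_j=|y_j|\,\mathrm{sgn}(a_j)$. Then $f=a^\top z$, $f'\ge a'^\top z-2|a'_i|$ and $|a'_i|\le|a_i|+2$. Hence
\[
f-f'\le2|(\Pi z)_i|+2|a_i|+4.
\]
As $\|z\|^2\le4B$ and $\|a\|^2\le B$, the Efron--Stein inequality $\mathrm{Var}(f)\le\frac12\sum_i\E(f-f')_+^2$ gives $\mathrm{Var}(f)\le54B=o(Bk)$.

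Next, $\xi_j|a_j|$ is odd in $\xi$, so $\E f=\sum_j\E|a_j|$. Put $\delta=\sqrt{k/B}$, $H=\{i:w_i>\delta\}$ and $k_H=\sum_{i\in H}w_i$. Since $|H|\le\delta B$,
\[
\sum_{j\in H}\E|a_j|\le\sum_{j\in H}\sqrt{w_j}\le\sqrt{\delta Bk}.
\]
For $j\notin H$, split $a_j=\sum_i\Pi_{ij}\xi_i$ as $A_j+S_j$, where $A_j$ collects the terms with $i\in H$. A sum of independent centered variables $X_i$ with total variance $\sigma^2$ is within $L^1$-Wasserstein distance $\sigma^{-2}\sum_i\E|X_i|^3$ of $N(0,\sigma^2)$ \citep{Gold}. The coefficients of $S_j$ satisfy $|\Pi_{ij}|\le\sqrt{w_iw_j}\le\sqrt{\delta w_j}$. So replacing $S_j$ by an independent Gaussian of the same variance changes $\E|a_j|$ by at most $\sqrt{\delta w_j}$.

For $Y\sim N(x,1)$ we have $(\E|Y|)^2\le x^2+2/\pi$. Indeed, equality holds at $x=0$, and for $x\ge0$ the derivative of $(\E|Y|)^2-x^2$ is
\[
-2\,\mathrm{Cov}(|Y|,\mathrm{sgn}\,Y)=-2\,\mathrm{Cov}(|Y|,\tanh(x|Y|))\le0.
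\]
By scaling and Jensen's inequality, for $j\notin H$,
\[
\E|a_j|\le\Big\{\frac2\pi w_j+\Big(1-\frac2\pi\Big)\E A_j^2\Big\}^{1/2}+\sqrt{\delta w_j}.
\]
Since $\sum_j\E A_j^2\le k_H$, the terms in braces sum to at most $\frac2\pi(k-k_H)+(1-\frac2\pi)k_H\le2k/\pi$. The Cauchy--Schwarz inequality now gives $\E f\le\sqrt{2Bk/\pi}+2\sqrt{\delta Bk}$. As $\delta\to0$, this proves \eqref{e:f}.

\paragraph{The case $s<1$.} For Gaussian estimators, $\{(c^\top Z_j)_j:c\in\R^d\}$ is a uniformly random $d$-dimensional subspace of $\R^B$. It has the law of $\ker\Gamma$, where $\Gamma$ is a $k\times B$ standard Gaussian matrix with columns $g_j$. By \eqref{e:miss}, a miss occurs if $\Gamma\mathbf1=\Gamma v$ for some $\|v\|_\infty<\eta$.

The set $\Gamma[-1,1]^B$ has support function $u\mapsto\sum_j|g_j^\top u|$. It therefore contains the centered ball of radius $\rho=\min_{\|u\|=1}\sum_j|g_j^\top u|$. Symmetrization and contraction give
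\[
\E\sup_{\|u\|=1}\Big|\sum_j|g_j^\top u|-B\sqrt{2/\pi}\Big|\le4\sqrt{Bk}=o(B).
\]
Thus $\eta\rho=(s^{-1}+o_p(1))\sqrt{Bk}$, whereas $\|\Gamma\mathbf1\|=(1+o_p(1))\sqrt{Bk}$. So a miss has probability tending to one.

\section{Proofs of Theorem~\ref{thm:tukey} and Corollary~\ref{cor}}\label{s:tukey}
On a miss, the constant $1$ is fitted well by a linear function of the errors. We show that a perturbed least squares fit then predicts a halfspace containing the next error more often than the median bias allows.

Let $Y_1,\ldots,Y_B$ be the $Z_j$ in an independent, uniformly random order. Fix $\rho>0$. Let $R_i$ be the minimum, and $\wh c_i$ the minimizer, of $\rho\|c\|^2+\sum_{j\le i}(1-c^\top Y_j)^2$. Put
\[
\Sigma_i=\rho I+\sum_{j\le i}Y_jY_j^\top,\qquad h_i=Y_i^\top\Sigma_{i-1}^{-1}Y_i,\qquad H_i=\frac{h_i}{1+h_i},\qquad s_i=\frac{1-\wh c_{i-1}^\top Y_i}{\sqrt{1+h_i}}.
\]
The $s_i$ are ridge versions of the recursive residuals of \citet{BDE}. The Sherman--Morrison formula gives $H_i=Y_i^\top\Sigma_i^{-1}Y_i$ and $R_i-R_{i-1}=s_i^2$. Take independent $g_i\sim N(0,I_d)$, and let $J_i$ be the indicator of the event
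\[
\big(\wh c_{i-1}+(2\Sigma_{i-1})^{-1/2}g_i\big)^\top Y_i\le0.
\]
We claim that
\begin{equation}\label{e:err}
\P(J_i=1\mid Y_1,\ldots,Y_B)\le H_i/2+2|s_i|.
\end{equation}
If $Y_i=0$, then $s_i=1$ and the claim is trivial. Otherwise drop the index and put $u=\sqrt{1-H}$. The left side equals $\Phi(\sqrt2(s-u)/\sqrt H)$. It increases with $s$, and \eqref{e:err} is trivial for $s\ge1/2$, so we may assume $0\le s<1/2$.

If $s\le u$, use $\Phi(-\sqrt2x)\le e^{-x^2}/2\le1/\{2(1+x^2)\}$ for $x\ge0$. With $D=H+(u-s)^2\ge\max\{H,1-2s\}$, this bounds the left side by
\[
\frac H{2D}=\frac H2+\frac H{2D}(1-D)\le\frac H2+s.
\]
If $u<s<1/2$, then $H>3/4$. The left side is at most $1/2+(s-u)/\sqrt{\pi H}\le1/2+s-u\le H/2+s$. This proves \eqref{e:err}.

Let $\mathcal E=\{R_B<B\eta^2\}$, and assume it has positive probability. The $Y_i$ are exchangeable and $\mathcal E$ is invariant under permutations. Hence
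\[
\E[H_i\mid\mathcal E]=\frac1i\,\E\Big[\sum_{j\le i}Y_j^\top\Sigma_i^{-1}Y_j\,\Big|\,\mathcal E\Big]\le\frac di.
\]
On $\mathcal E$ we also have $\sum_{i>B-r}|s_i|\le\sqrt{rR_B}\le\eta\sqrt{rB}$. So \eqref{e:err} gives
\[
\frac1r\sum_{i>B-r}\E[J_i\mid\mathcal E]\le q:=\frac d{2(B-r)}+2\eta\sqrt{\frac Br}.
\]
On the other hand, condition on the ordering, on $Y_1,\ldots,Y_{i-1}$ and on $g_1,\ldots,g_i$. By independence and the bound on the Tukey bias, $J_i=1$ then has probability at least $p:=1/2-\Delta$. Jensen's inequality and Hoeffding's lemma give, for $x\ge0$,
\[
\P(\mathcal E)\,e^{xr(p-q)}\le\E\exp\Big\{x\sum_{i>B-r}(p-J_i)\Big\}\le e^{rx^2/8}.
\]
Taking $x=4(p-q)_+$ yields $\P(\mathcal E)\le\exp\{-2r(p-q)_+^2\}$. As $\rho\downarrow0$ the events $\mathcal E$ increase, and by \eqref{e:miss} their union contains $\{\theta_0\notin K_t\}$. This proves Theorem~\ref{thm:tukey}.

For Corollary~\ref{cor}(a), take $r=\lceil\gamma B/2\rceil$. Since $\beta>1$ and $\gamma\le1/2$,
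\[
\frac d{2(B-r)}\to\frac1{2\beta(1-\gamma/2)}\le\frac1{2\beta}+\frac\gamma3,\qquad2\eta\sqrt{\frac Br}\le\frac{\sqrt2}5\gamma<\frac\gamma3.
\]
So eventually $p-q\ge\gamma/3$, which gives the stated bound. For (b), combine Theorem~\ref{thm:lower}(a) with $P_d(B;\Delta)\ge\P(N\le d-1)\to1$.

\section{Proof of Proposition~\ref{prop:mode}}\label{s:mode}
For an index set $I$, let $c_I$ be the point of least norm in $\{c:\lambda\le c^\top Z_i\le1\text{ for all }i\in I\}$, when this set is nonempty. On a miss, the point $c^*=c_{\{1,\ldots,B\}}$ exists by \eqref{e:miss}. The optimality conditions express $c^*$ as a nonnegative combination of inner normals of active constraints. By Carath\'eodory's theorem, $d$ of them suffice. Hence $c^*=c_I$ for some $I$ with $|I|=d$, and then $c_I^\top Z_j\in[\lambda,1]$ for all $j\notin I$.

For fixed $c$, the distribution function of $c^\top Z_j$ is concave on $[0,\infty)$. Therefore
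\[
\P(\lambda\le c^\top Z_j\le1)\le(1-\lambda)\,\P(0<c^\top Z_j\le1)\le\frac{1/2+\Delta}{1+t}.
\]
For each fixed $I$, condition on $(Z_i)_{i\in I}$ and multiply these bounds over $j\notin I$. A union bound over the $\binom Bd$ sets $I$ completes the proof.
\end{document}
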